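# Riemannian adaptive methods that compete with the best preconditioner on every embedded submanifold

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, AdaGrad and its structured relatives match, up to a constant factor, the bound of the best preconditioner chosen in hindsight. We extend this guarantee to every embedded submanifold of $\mathbb R^d$, with a loss that depends only on the codimension $c$. The loss is $\mathcal O(\sqrt{\log(c+2)})$ for diagonal preconditioners. It is $\mathcal O(\log(c+2))$ for any matrix algebra of preconditioners, which covers one-sided Shampoo and full-matrix AdaGrad. The orders for diagonal and full matrices are optimal on Stiefel manifolds. As applications, we give convergence analyses for smooth objectives with arbitrary mini-batch sizes, and for a single-loop momentum method that needs no Lipschitz gradient. On spheres, the latter attains the Euclidean adaptive complexity up to an absolute constant.

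## 1 Introduction

Norm and orthogonality constraints turn many learning problems into optimization problems on embedded submanifolds (Absil et al., 2008). The basic stochastic method for them is Riemannian stochastic gradient descent, or RSGD (Bonnabel, 2013).

In Euclidean space, adaptive methods such as AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) and Adam (Kingma & Ba, 2015) learn a preconditioner from the observed gradients. The theoretical case for AdaGrad is that it competes with the best fixed preconditioner. Building on Gupta et al. (2017), Xie et al. (2025) established this for all preconditioners drawn from a matrix algebra. Bounds that reflect the scales of individual coordinates are also known for smooth nonconvex problems (Jiang et al., 2025) and nonsmooth ones (Cutkosky et al., 2023; Ahn & Cutkosky, 2024). Jiang et al. (2026) treated the nonsmooth matrix case.

On manifolds, Bécigneul & Ganea (2019) adapt one step size for each factor of a product, and Kasai et al. (2019) rescale rows and columns on matrix manifolds. Sakai & Iiduka (2025) handle every embedded submanifold by preconditioning in ambient coordinates and projecting onto the tangent space. Recent work includes AdamW with a Stiefel factor (Zangrando et al., 2026), steepest descent in a prescribed norm (Yang & Lai, 2026), and a nonadaptive method for nonsmooth objectives (Sahinoglu et al., 2025).

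### 1.1 Motivations

Sakai & Iiduka (2025) prove a rate of $\mathcal O(1/K+1/b)$ for $K$ steps with batch size $b$ and no momentum. Their constants grow with the ambient dimension and with the condition number of the preconditioner, so the analysis shows no benefit over RSGD. To our knowledge, no Riemannian method has been shown to compete with the best coordinate-wise preconditioner on a general submanifold.

There are two obstacles. First, a Riemannian gradient determines an ambient gradient only up to a normal vector, and orthogonal projection can spread one large coordinate over all the others. Section 2.1 shows that this can cost a factor of order $\sqrt d$ even on the sphere. Second, the normal space moves with the iterate, and the best normal vector to add now depends on future gradients. We ask how much adaptivity survives these obstacles.

### 1.2 Contributions

The first contribution is a preconditioner update (Algorithm 1) that reduces to the usual second-moment update when $M=\mathbb R^d$. It chooses the normal component that is cheapest for the current preconditioner, and it spends a comparable amount on the whole normal space. Let $\mathcal B$ be the cost of the resulting preconditioners and $2\mathcal A$ that of the best fixed one (Definition 2.1). Theorem 3.5 shows that, along every sequence of points and gradients,
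$$
\mathcal B\le 2\rho\,\mathcal A+d\epsilon,\qquad
\rho=\begin{cases}\mathcal O(\sqrt{\log(c+2)})&\text{for commutative algebras,}\\ \mathcal O(\log(c+2))&\text{for all algebras.}\end{cases}
$$
The initial value $\epsilon>0$ may be arbitrarily small. The factor $\rho$ does not depend on $\epsilon$, the dimension, the curvature or the number of steps.

The second contribution consists of two convergence analyses. For smooth objectives, Theorem 3.6 bounds the $\ell_1$ stationarity residual by
$$
\widetilde{\mathcal O}\left(\sqrt{\frac{\Delta\sum_iL_i}{K}}+\frac{\sum_i\sigma_i}{\sqrt b}\right),
$$
where $\Delta$ is the initial gap and $L_i,\sigma_i$ are coordinate-wise smoothness and noise levels. Theorem 3.7 treats a momentum method with any batch size and no Lipschitz condition on the gradient. For $\delta$ below a threshold set by the retraction, it reaches Goldstein-type stationarity of radius $\delta$ and accuracy $\tau$ in
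$$
\mathcal O\left(\frac{\rho^2G^2}{\tau^2}\Big(1+\frac{\Delta}{\delta\tau}\Big)\right)
$$
steps. In the diagonal case $G=\sum_iG_i$, where $G_i^2$ is an unknown bound on the second moment of the $i$-th ambient gradient coordinate. Converting an isotropic bound, such as that of Sahinoglu et al. (2025), to $\ell_1$ accuracy puts at least $d\sum_iG_i^2$ in place of $G^2$. For $G_i=1/i$, this is of order $d$ rather than $\log^2d$.

The third contribution is a pair of matching lower bounds (Theorem 4.1). On the Stiefel manifold $\mathrm{St}(p,n)$, the best possible ratio $\mathcal B/\mathcal A$ has order $\sqrt{\log p}$ for diagonal matrices and order $\log p$ for full matrices, uniformly in $n\ge p\ge5$.

Several ingredients come from earlier work. The closest update is AdaGrad+ (Ene et al., 2021), which accumulates gradient mappings on a convex set. On a linear subspace, its gradient mapping is our vector $z$. Our normal term is modeled on the additive term in online covering algorithms, which are also the source of the halving argument in Theorem 4.1(i) (Buchbinder & Naor, 2009). Theorem 4.1(ii) adapts the triangular example for noncommutative martingale inequalities (Junge & Xu, 2005). Algorithm 3 uses the online-to-nonconvex conversion of Cutkosky et al. (2023) and a bounded variant of the random scaling of Zhang & Cutkosky (2024).

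## 2 Mathematical preliminaries

Let $M\subset\mathbb R^d$ be a smooth embedded submanifold of codimension $c$. We write $T_xM$ and $N_xM$ for its tangent and normal spaces, $P_x$ for the orthogonal projection onto $T_xM$, and $\operatorname{grad}f$ for the gradient in the induced metric. A retraction is a smooth map $R:TM\to M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. For $H\succeq0$, put $\|v\|_H^2=\langle v,Hv\rangle$. The standard basis vectors are $\mathbf e_i$.

Fix a linear space $\mathcal K$ of $d\times d$ matrices that contains $I_d$ and is closed under products and transposition. Its positive-definite elements form the set $\mathcal K_{++}$ of preconditioners. Any function of a symmetric element of $\mathcal K$ is a polynomial in that element, so it lies in $\mathcal K$.

Let $\Pi$ be the orthogonal projection onto $\mathcal K$ for the trace inner product. If $A\succeq0$, then $\Pi(A)\succeq0$. Indeed, $\Pi(A)$ is symmetric, and its negative spectral projector $E\in\mathcal K$ satisfies $\operatorname{tr}(E\,\Pi(A))=\operatorname{tr}(EA)\ge0$, which forces $E=0$.

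Define
$$
\|v\|_{\mathcal K}:=\sup\{\|v\|_Q: Q\in\mathcal K_{++},\ \operatorname{tr}Q=1\},\qquad
\|g\|_{x,*}:=\max\{\langle g,v\rangle: v\in T_xM,\ \|v\|_{\mathcal K}\le1\}.
$$
Every positive-semidefinite $H\in\mathcal K$ then satisfies
$$
\|v\|_H^2\le\operatorname{tr}(H)\,\|v\|_{\mathcal K}^2.\tag{1}
$$

A preconditioner $H$ restricts to an inner product on $T_xM$. The squared dual norm of $g$ for this inner product is
$$
\mathcal E_x(g;H):=\max_{u\in T_xM}\big\{2\langle g,u\rangle-\|u\|_H^2\big\}=\min_{y\in g+N_xM}\|y\|_{H^{-1}}^2 .\tag{2}
$$
It is nonincreasing in $H$. To compute it, let the columns of $A$ be a basis of $N_xM$, and set
$$
C=A(A^\top H^{-1}A)^{-1}A^\top,\qquad z=g-CH^{-1}g,\qquad u=H^{-1}z,\qquad e=\langle g,u\rangle,\tag{3}
$$
with $C=0$ if $c=0$. Then $u\in T_xM$ and $z\in g+N_xM$ attain the two extrema in (2), whose common value is $e$. Moreover, $C=\sum_j\nu_j\nu_j^\top$ for every basis $(\nu_j)$ of $N_xM$ that is orthonormal for $\|\cdot\|_{H^{-1}}$.

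**Definition 2.1 (Cost and benchmark).** Let $x_k\in M$ and $g_k\in T_{x_k}M$. The cost of $H_1\preceq\dots\preceq H_K$ in $\mathcal K_{++}$ is
$$
\mathcal B:=\operatorname{tr}H_K+\sum_{k=1}^K\mathcal E_{x_k}(g_k;H_k).
$$
The benchmark on an index set $I$ is
$$
\mathcal A_I:=\inf_{Q\in\mathcal K_{++}}\Big(\operatorname{tr}Q\sum_{k\in I}\mathcal E_{x_k}(g_k;Q)\Big)^{1/2}
=\inf_{y_k\in g_k+N_{x_k}M}\operatorname{tr}\Big[\Pi\Big(\sum_{k\in I}y_ky_k^\top\Big)^{1/2}\Big].\tag{4}
$$
We write $\mathcal A$ when $I=\{1,\dots,K\}$.

The equality in (4) follows from (2) and the identity $\inf_Q\operatorname{tr}(Q)\operatorname{tr}(Q^{-1}Y)=(\operatorname{tr}Y^{1/2})^2$ for $0\preceq Y\in\mathcal K$. In Euclidean space, $\mathcal B$ is the standard regret bound for preconditioned gradient descent on the unit ball of $\|\cdot\|_{\mathcal K}$. Its infimum in hindsight is $2\mathcal A$.

### 2.1 Examples

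For diagonal matrices, $\|\cdot\|_{\mathcal K}$ is the $\ell_\infty$ norm, and
$$
\|g\|_{x,*}=\min_{y\in g+N_xM}\|y\|_1,\qquad \mathcal A=\inf_{y_k\in g_k+N_{x_k}M}\sum_{i=1}^d\Big(\sum_{k=1}^Ky_{k,i}^2\Big)^{1/2}.
$$
Thus $\mathcal A$ is the AdaGrad bound with all Lagrange multipliers chosen in hindsight. Left multiplications on $\mathbb R^{n\times p}$ give one-sided Shampoo, and $\|\cdot\|_{\mathcal K}$ is then the spectral norm divided by $\sqrt p$. The algebra of all matrices gives full-matrix AdaGrad.

The sphere $\mathbb S^{d-1}$ has $c=1$. The Stiefel manifold $\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}:X^\top X=I_p\}$ has $c=p(p+1)/2$. Its normal vectors are the matrices $XS$ with $S$ symmetric, and $X\Omega$ is tangent whenever $\Omega$ is skew-symmetric.

The sphere also shows why we restrict $H$ to the tangent space instead of projecting $H^{-1}g$. Let $d\ge3$ be odd, put $a=(d-1)^{-1/2}$, and take
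$$
x=\tfrac1{\sqrt2}(1,-a,\dots,-a),\qquad g=P_x\mathbf e_1=\tfrac12(1,a,\dots,a),\qquad v=(0,1,-1,\dots,1,-1)\in T_xM.
$$
The single gradient $g$ has diagonal benchmark $\mathcal A\le1$. For $H=\operatorname{diag}(h_i)$, the direction $P_xH^{-1}g$ is the gradient in the metric $\Sigma=(P_xH^{-1}|_{T_xM})^{-1}$. With $t=\sum_{i\ge2}h_i^{-1}$, the Cauchy–Schwarz inequality gives $\|v\|_\Sigma^2\ge(d-1)^2/t$. We also have $\|g\|_{\Sigma^{-1}}^2\ge t/(4(d-1))$. Hence
$$
\|v\|_\Sigma\,\|g\|_{\Sigma^{-1}}\ge\tfrac12\sqrt{d-1}
$$
for every positive diagonal $H$, although $\|v\|_\infty=1$. The product of radius and gradient norm therefore has at least the order that it has for RSGD.

### 2.2 Riemannian stochastic optimization problem

We minimize a continuously differentiable function $f:M\to\mathbb R$. At $x_k$ we observe $\hat g_k\in T_{x_k}M$, the average of $b_k$ independent stochastic gradients. The symbol $\mathbb E_k$ denotes expectation conditional on everything drawn before this mini-batch.

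For smooth problems, we measure stationarity by $\|\operatorname{grad}f(x)\|_{x,*}$. When the gradient has no known modulus of continuity, we use the following quantity.

**Definition 2.2 (Stationarity at radius $\delta$).** Let
$$
\Gamma_\delta(x):=\inf_{(\lambda_i,x^i)}\ \max_{(v^i)}\ \sum_i\lambda_i\langle\operatorname{grad}f(x^i),v^i\rangle .
$$
The infimum is over finitely many convex weights $\lambda_i$ and points $x^i\in M$ with $\|x^i-x\|_{\mathcal K}<\delta$. The maximum is over the *admissible* vectors, namely those with
$$
v^i\in T_{x^i}M,\qquad\|v^i\|_{\mathcal K}\le1,\qquad\|v^i-v^j\|_{\mathcal K}\le\|x^i-x^j\|_{\mathcal K}/\delta .
$$

The function $\Gamma_\delta$ is nonnegative and upper semicontinuous. In Euclidean space, taking all $v^i$ equal shows that it dominates the usual Goldstein measure. On $M$, suppose that $x\mapsto P_x$ is $\delta^{-1}$-Lipschitz for $\|\cdot\|_{\mathcal K}$ and its operator norm, as holds for small $\delta$ when $M$ is compact. Then $v^i=P_{x^i}v/2$ is admissible for every $v\in T_xM$ with $\|v\|_{\mathcal K}\le1$, and so
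$$
\inf_{(\lambda_i,x^i)}\Big\|\sum_i\lambda_i\operatorname{grad}f(x^i)\Big\|_{x,*}\le2\,\Gamma_\delta(x).
$$

### 2.3 Proposed Riemannian adaptive methods

The following routine updates the second-moment matrix $V$, whose square root is the preconditioner.

> **Algorithm 1.** $\mathrm{Update}(x,g,V)$.
>
> **Require:** $x\in M$, $g\in T_xM$, $V\in\mathcal K_{++}$.
>
> Set $t=0$ and $w=0$. While $t<1$, perform the following *pass*.
> 1. Put $H=V^{1/2}$ and compute $C,z,u,e$ by (3).
> 2. Put $S=\Pi\big(zz^\top+\frac{e}{c+1}C\big)$.
> 3. Let $\theta$ be the largest number in $(0,1-t]$ with $\theta S\preceq V$.
> 4. Set $V\leftarrow V+\theta S$, $w\leftarrow w+\theta u$ and $t\leftarrow t+\theta$.
>
> **Return:** $(V,w)$.

If $c=0$, the returned matrix is exactly $V+\Pi(gg^\top)$. A second pass occurs only when $S$ would more than double $V$ in some direction, and passes use no new gradients. For diagonal $\mathcal K$, a pass takes $\mathcal O(d(c+1)^2)$ operations.

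Both optimization methods start from $V_0=\epsilon^2I_d$ with $\epsilon>0$, and we write $H_k=V_k^{1/2}$.

> **Algorithm 2.** AdaGrad on an embedded submanifold.
>
> **Require:** $x_1\in M$, $\alpha>0$. For $k=1,2,\dots$:
> 1. $g_k=\hat g_k$ and $(V_k,w_k)=\mathrm{Update}(x_k,g_k,V_{k-1})$.
> 2. $x_{k+1}=R_{x_k}(-\alpha w_k)$.

The second method has clipped momentum and, like Adam, discounts old second moments.

> **Algorithm 3.** An Adam-type method on an embedded submanifold.
>
> **Require:** $x_0\in M$, $\alpha>0$, $\beta\in[1/2,1)$. Set $m_0=0$. For $k=1,2,\dots$:
> 1. Draw $s_k$ uniformly from $[0,1]$ and put $\eta_k=-\alpha s_km_{k-1}$.
> 2. $x_k=R_{x_{k-1}}(\eta_k)$ and $\tilde m_k=\mathrm DR_{x_{k-1}}(\eta_k)[m_{k-1}]$.
> 3. $g_k=(1-s_k)\hat g_k$ and $(V_k,w_k)=\mathrm{Update}(x_k,g_k,\beta V_{k-1})$.
> 4. $m_k=\arg\min\big\{\frac12\|m-\tilde m_k\|_{H_k}^2-\langle g_k,m\rangle: m\in T_{x_k}M,\ \|m\|_{\mathcal K}\le1\big\}$.

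Step 4 is a convex problem, and it is a quadratic program in the diagonal case.

## 3 Convergence analysis

### 3.1 Assumptions and useful lemmas

The analysis of Algorithm 1 needs no assumptions. Algorithm 2 uses (A1)–(A4) below, and Algorithm 3 uses (A1), (A2), (A5) and (A6).

**Assumption 3.1.**

- **(A1)** The initial value of $f$ exceeds $\inf f$ by at most $\Delta<\infty$.
- **(A2)** There are integrable random vectors $y_k\in\mathbb R^d$, generated with the $k$-th mini-batch, such that $\hat g_k=P_{x_k}y_k$ and $P_{x_k}\mathbb E_k[y_k]=\operatorname{grad}f(x_k)$.
- **(A3)** $\mathbb E_k[(y_{k,i}-\mathbb E_ky_{k,i})^2]\le\sigma_i^2/b_k$ for all $k$ and $i$.
- **(A4)** There are $L_i\ge0$ with $f(R_x(\eta))\le f(x)+\langle\operatorname{grad}f(x),\eta\rangle+\frac12\sum_iL_i\eta_i^2$ for all $x\in M$ and $\eta\in T_xM$.
- **(A5)** There is $Q\in\mathcal K_{++}$ with $\operatorname{tr}Q=1$ and $\mathbb E_k\|y_k\|_{Q^{-1}}^2\le G^2$ for all $k$.
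- **(A6)** There is $\kappa>0$ with $\|\mathrm DR_x(\eta)[\eta]-\eta\|_{\mathcal K}\le\kappa\|\eta\|_{\mathcal K}^2$ whenever $\|\eta\|_{\mathcal K}\le1/\kappa$.

The algorithms never see $y_k$, $Q$, $\sigma_i$ or $L_i$. For example, $y_k$ may be the Euclidean mini-batch gradient of any extension of the losses. If $\mathbb E_ky_{k,i}^2\le G_i^2$ with $G_i>0$, then (A5) holds for diagonal matrices with $G=\sum_iG_i$ and $Q=\operatorname{diag}(G_i)/G$. Condition (A6) holds for some $\kappa$ on every compact manifold. This constant may depend on $d$, but it only limits the range of $\delta$.

For the rest of the paper, put
$$
J:=\lceil\log_2(c+1)\rceil+2,\qquad
\chi:=\begin{cases}8&\text{if $\mathcal K$ is commutative,}\\2J&\text{otherwise,}\end{cases}\qquad
\rho:=12\sqrt{(\chi+9)(J+1)}.
$$

**Lemma 3.2.** *Algorithm 1 terminates. If $H^-$ and $H^+$ are the square roots of its input and output matrices, then*
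$$
H^+\succeq H^-,\qquad\operatorname{tr}H^+-\operatorname{tr}H^-\le\langle g,w\rangle,\qquad\mathcal E_x(g;H^+)\le\langle g,w\rangle .
$$

**Lemma 3.3.** *For $V\succ0$ and $D\succeq0$, let $F(V,D):=\operatorname{tr}(V+D)^{1/2}-\operatorname{tr}V^{1/2}$. Then:*

1. $0\le F(V,D)\le\operatorname{tr}D^{1/2}$.
2. $F(\beta V,D)\le\beta^{-1/2}F(V,D)$ *for* $\beta\in(0,1]$.
3. *If $\theta>0$ and $0\preceq\theta S\preceq V$, then*
$$
F(V,D)-F(V+\theta S,D)\ge\frac\theta4\operatorname{tr}\big[\big(V^{-1/2}-(V+D)^{-1/2}\big)S\big].
$$

*Proof of Lemmas 3.2 and 3.3.* See Appendix A. ∎

The next lemma is the main step. It says that a pass either costs little more than it would under a competitor $Q$, or makes progress towards $Q$ at one of $J+1$ scales. The normal term in $S$ is what allows us to ignore all finer scales.

**Lemma 3.4.** *Consider one pass of Algorithm 1, and let $Q\in\mathcal K_{++}$. Define*
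$$
B_j:=(H^2+4^{-j}Q^2)^{1/2},\qquad r_j:=2^j\operatorname{tr}\big[(H^{-1}-B_j^{-1})S\big],\qquad r:=\sum_{j=0}^Jr_j .
$$
*Then $e\le4\,\mathcal E_x(g;Q)+(\chi+9)\,r$.*

*Proof.* See Appendix B. ∎

### 3.2 Analysis of Algorithm 1

**Theorem 3.5.** *Let $x_k\in M$ and $g_k\in T_{x_k}M$ be arbitrary. Let $V_0\in\mathcal K_{++}$, $\beta\in[1/2,1]$ and $(V_k,w_k)=\mathrm{Update}(x_k,g_k,\beta V_{k-1})$. Then every finite interval of indices $I$ with $|I|(1-\beta)\le1$ satisfies*
$$
W_I:=\sum_{k\in I}\langle g_k,w_k\rangle\le\rho\,\mathcal A_I .
$$
*In particular, if $\beta=1$ and $V_0=\epsilon^2I_d$, then $\mathcal B\le2\rho\,\mathcal A+d\epsilon$ for every $K$.*

**Remark:** The proof uses only the codimension of the spaces $T_{x_k}M$. It therefore also applies, with $c=p^2$, to the horizontal spaces that represent the Grassmann manifold inside $\mathbb R^{n\times p}$.

*Proof.* Fix $Q\in\mathcal K_{++}$ and define
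$$
\Phi(V):=\sum_{j=0}^J2^jF(V,4^{-j}Q^2).
$$
Lemma 3.3(1) gives $0\le\Phi\le(J+1)\operatorname{tr}Q$. By Lemma 3.3(3), each pass decreases $\Phi$ by at least $\theta r/4$.

On $[1/2,1]$ we have $\beta^{-1/2}-1\le1-\beta$. By Lemma 3.3(2), the $|I|$ multiplications by $\beta$ therefore increase $\Phi$ by at most $(J+1)\operatorname{tr}Q$ in total. Summing over all passes in $I$, we obtain
$$
\sum\theta r\le8(J+1)\operatorname{tr}Q .
$$
Within the $k$-th call, $\sum\theta=1$ and $\sum\theta e=\langle g_k,w_k\rangle$. Lemma 3.4 now yields
$$
W_I\le4\sum_{k\in I}\mathcal E_{x_k}(g_k;Q)+8(\chi+9)(J+1)\operatorname{tr}Q .
$$
Replace $Q$ by $aQ$, minimize over $a>0$, and then take the infimum over $Q$. Since $2\sqrt{32}<12$, this gives $W_I\le\rho\mathcal A_I$.

If $\beta=1$ and $V_0=\epsilon^2I_d$, Lemma 3.2 shows that $(H_k)$ is nondecreasing and that $\mathcal B\le d\epsilon+2W_{\{1,\dots,K\}}$. ∎

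### 3.3 Convergence analyses of Algorithms 2 and 3

We begin with smooth objectives and arbitrary deterministic batch sizes.

**Theorem 3.6.** *Let $\mathcal K$ be the diagonal matrices, and suppose that (A1)–(A4) hold. Put*
$$
L=\sum_iL_i,\qquad\bar Z=\Big(\sum_i\sigma_i\Big)\Big(\sum_{k=1}^K\frac1{b_k}\Big)^{1/2},\qquad
\bar\Lambda=4\log_2\Big(1+\frac{2(\Delta/\alpha+\alpha L+\bar Z)}\epsilon\Big).
$$
*For every $\alpha>0$, Algorithm 2 satisfies*
$$
\mathbb E\Big[\Big(\frac1K\sum_{k=1}^K\|\operatorname{grad}f(x_k)\|_{x_k,*}^2\Big)^{1/2}\Big]
\le\frac{\Delta/\alpha+\alpha L\bar\Lambda/2+(1+\bar\Lambda^{1/2})\bar Z+d\epsilon}{\sqrt K}.
$$

**Remark:** With $\alpha=\sqrt{\Delta/L}$, $\epsilon=\sqrt{L\Delta}/d$ and $b_k=b$, this is the rate stated in Section 1.2. With $b_k=k$, the rate is $\widetilde{\mathcal O}((\sqrt{L\Delta}+\sum_i\sigma_i)/\sqrt K)$.

*Proof.* Put $W=\sum_{k\le K}\langle g_k,w_k\rangle$ and $\Lambda=2\log_2(1+W/\epsilon)$. In each pass $\theta S_{ii}/V_{ii}\le1$, so
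$$
\theta u_i^2\le\theta S_{ii}/V_{ii}\le\log_2(1+\theta S_{ii}/V_{ii}).
$$
Lemma 3.2 gives $(H_K)_{ii}\le\epsilon+W$. Jensen's inequality and telescoping then give $\sum_kw_{k,i}^2\le\Lambda$ for every $i$.

Let $\xi_k=y_k-\mathbb E_ky_k$ and $Z=\sum_i(\sum_k\xi_{k,i}^2)^{1/2}$. By (A3) and Minkowski's inequality, $\mathbb EZ^2\le\bar Z^2$. Since $w_k$ is tangent, $\langle g_k,w_k\rangle=\langle\operatorname{grad}f(x_k)+\xi_k,w_k\rangle$. Summing (A4) and applying the Cauchy–Schwarz inequality in each coordinate, we get
$$
W\le\Delta/\alpha+\alpha L\Lambda/2+Z\sqrt\Lambda .\tag{5}
$$
Each of $1$, $\Lambda/2$ and $\sqrt\Lambda$ is at most $1+\Lambda/2\le2\sqrt{1+W/\epsilon}$. Hence (5) implies
$$
\sqrt{1+W/\epsilon}\le1+2(\Delta/\alpha+\alpha L+Z)/\epsilon .
$$
By Jensen's inequality, $\mathbb E\Lambda\le\bar\Lambda$. Taking expectations in (5) gives $\mathbb EW\le\Delta/\alpha+\alpha L\bar\Lambda/2+\bar Z\bar\Lambda^{1/2}$.

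Finally, (1) and (2) give $\|g_k\|_{x_k,*}^2\le\operatorname{tr}(H_k)\,\mathcal E_{x_k}(g_k;H_k)$. By Lemma 3.2, these terms sum to at most $(d\epsilon+W)W$. We also have $\|\xi_k\|_{x_k,*}\le\|\xi_k\|_1$ and $(\sum_k\|\xi_k\|_1^2)^{1/2}\le Z$. Therefore
$$
\Big(\sum_k\|\operatorname{grad}f(x_k)\|_{x_k,*}^2\Big)^{1/2}\le W+d\epsilon+Z,
$$
and the claim follows by taking expectations. ∎

The next result applies to every algebra $\mathcal K$ and allows batch size one. Its only logarithmic factor is $\rho$.

**Theorem 3.7.** *Suppose that (A1), (A2), (A5) and (A6) hold, and let $0<\delta\le1/\kappa$. Let $T\ge2$ be an integer that divides $K$. Run Algorithm 3 with $\alpha=\delta/(2T)$ and $\beta=1-1/T$, and draw $\bar x$ uniformly from $x_0,x_T,\dots,x_{K-T}$. Then*
$$
\mathbb E[\Gamma_\delta(\bar x)]\le\frac{4T\Delta}{\delta K}+\frac{52\rho G}{\sqrt T}+\frac{36d\epsilon}K .
$$

**Remark:** For $\tau\le G$ and $\epsilon\le G/d$, taking $T$ of order $\rho^2G^2/\tau^2$ gives the complexity stated in Section 1.2. On the sphere, $\rho$ is an absolute constant. In the diagonal case the bound then has the order of the Euclidean $\ell_1$ bound of Cutkosky et al. (2023, Section 4).

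*Proof.* Unmarked norms in this proof are $\|\cdot\|_{\mathcal K}$. By (A6) and $\|m_{k-1}\|\le1$,
$$
\|\tilde m_k-m_{k-1}\|\le\kappa\alpha\le\frac1{2T},\qquad\|x_k-x_{k-1}\|\le\alpha(1+\kappa\alpha)<\frac\delta T .\tag{6}
$$

*Step 1: expected decrease.* Let $\varphi(s)=f(R_{x_{k-1}}(-\alpha sm_{k-1}))$. We have
$$
\int_0^1(\varphi(s)-\varphi(0))\,ds=\int_0^1(1-s)\varphi'(s)\,ds,\qquad\varphi'(s_k)=-\alpha\langle\operatorname{grad}f(x_k),\tilde m_k\rangle .
$$
Together with (A2), this gives $\mathbb E[f(x_{k-1})-f(x_k)]=\alpha\,\mathbb E\langle g_k,\tilde m_k\rangle$. All terms are integrable by (A5) and (6). Thus
$$
\sum_{k=1}^K\mathbb E\langle g_k,\tilde m_k\rangle\le\Delta/\alpha .\tag{7}
$$

*Step 2: one window.* Fix $a\in\{0,T,\dots,K-T\}$ and $I=\{a+1,\dots,a+T\}$. Let $(v_k)_{k\in I}$ be admissible at the points $(x_k)_{k\in I}$, and set $v_a:=v_{a+1}$. By (6), $\|v_k-v_{k-1}\|\le1/T$. Write $W_k=\langle g_k,w_k\rangle$.

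Let $u_k$ be the maximizer in $\mathcal E_{x_k}(g_k;H_k)$. The vector $m_k$ is the $H_k$-projection of $\tilde m_k+u_k$ onto a closed convex subset of $T_{x_k}M$ that contains $v_k$. Nonexpansiveness and Lemma 3.2 give
$$
2\langle g_k,v_k-\tilde m_k\rangle\le\|\tilde m_k-v_k\|_{H_k}^2-\|m_k-v_k\|_{H_k}^2+W_k .
$$
The vector $m_{k-1}-v_{k-1}$ has norm at most $2$, and it differs from $\tilde m_k-v_k$ by at most $3/(2T)$. By Lemma 3.2, the matrix $H_k-\sqrt\beta H_{k-1}\in\mathcal K$ is positive semidefinite with trace at most $W_k$. Hence (1) implies
$$
\|\tilde m_k-v_k\|_{H_k}^2\le\|m_{k-1}-v_{k-1}\|_{H_{k-1}}^2+4W_k+\frac8T\operatorname{tr}H_k .
$$
Sum these inequalities, using $\operatorname{tr}H_k\le\operatorname{tr}H_a+W_I$ and $\|m_a-v_a\|_{H_a}^2\le4\operatorname{tr}H_a$. The result is
$$
\sum_{k\in I}\langle g_k,v_k-\tilde m_k\rangle\le6\operatorname{tr}H_a+7W_I .\tag{8}
$$

*Step 3: noise.* Put $\xi_k=(1-s_k)(y_k-\mathbb E_ky_k)$ and $Z_k=\sum_{j=a+1}^k\xi_j$. The $\xi_k$ are martingale differences, so (A5) gives $\mathbb E\|Z_k\|_{Q^{-1}}\le G\sqrt T$ for $k\in I$. Summation by parts shows that, for all admissible vectors simultaneously,
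$$
\Big|\sum_{k\in I}\langle\xi_k,v_k\rangle\Big|\le Y_a:=\|Z_{a+T}\|_{Q^{-1}}+\frac1T\sum_{k\in I}\|Z_k\|_{Q^{-1}},\qquad\mathbb EY_a\le2G\sqrt T .
$$
By (6), we may use the points $(x_k)_{k\in I}$ in the definition of $\Gamma_\delta(x_a)$, with weights proportional to $1-s_k$. Together with (8), this gives
$$
\Gamma_\delta(x_a)\sum_{k\in I}(1-s_k)\le\sum_{k\in I}\langle g_k,\tilde m_k\rangle+6\operatorname{tr}H_a+7W_I+Y_a .\tag{9}
$$
The variables $(s_k)_{k\in I}$ are independent of $x_a$, so the left side has expectation $\frac T2\mathbb E\Gamma_\delta(x_a)$.

*Step 4: summation over windows.* Since $\beta^{T/2}\le2/3$, Lemma 3.2 gives $\operatorname{tr}H_{a+T}\le\frac23\operatorname{tr}H_a+W_I$. Consequently,
$$
\sum_a\operatorname{tr}H_a\le3d\epsilon+3\sum_IW_I .
$$
Because $(1-s_k)y_k\in g_k+N_{x_k}M$, Theorem 3.5 and (A5) give $\mathbb EW_I\le\rho\,\mathbb E\mathcal A_I\le\rho G\sqrt T$. Summing (9) over the $K/T$ windows and using (7), we obtain
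$$
\frac K2\,\mathbb E\Gamma_\delta(\bar x)\le\frac\Delta\alpha+18d\epsilon+(25\rho+2)\frac{KG}{\sqrt T}.
$$
The claim follows because $\rho\ge2$. ∎

## 4 Lower bounds on the Stiefel manifold

An *online rule* chooses $H_k\in\mathcal K_{++}$ with $H_k\succeq H_{k-1}$, possibly at random, after seeing $(x_1,g_1),\dots,(x_k,g_k)$. The following theorem shows that no such rule improves either order in Theorem 3.5. An additive constant does not help, since the gradients in the proof can be scaled up.

**Theorem 4.1.** *Let $M=\mathrm{St}(p,n)$ with $n\ge p$. In each case below, every online rule admits a sequence of length $K$ with $\mathcal A>0$ and the stated cost.*

*(i) If $\mathcal K$ is the diagonal matrices, $K\ge1$ and $p>4^K$, then $\mathbb E\mathcal B\ge\frac13\sqrt{2K}\,\mathcal A$.*

*(ii) If $\mathcal K$ is the algebra of all matrices and $K=\lfloor p/2\rfloor\ge1$, then $\mathbb E\mathcal B\ge\frac2\pi\log(K+1)\,\mathcal A$.*

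*Proof.* We regard $p\times p$ matrices as $n\times p$ matrices by appending zero rows. In both cases we construct a random sequence, bound $\mathcal A$ from above surely, and bound the mean of $\mathcal B$ from below. Some realization then satisfies the claim.

(i) For each string $j\in\{0,1\}^K$, reserve in $\{1,\dots,p-1\}$ a block of $K$ indices and one further index $\iota(j)$, all disjoint. This is possible because $(K+1)2^K\le4^K$. Let $\mathbf 1_j\in\mathbb R^p$ be the indicator of the block. For $\zeta\in\mathbb R^{\{0,1\}^K}$, define
$$
\hat\zeta=K^{-1/2}\sum_j\zeta_j\mathbf 1_j,\qquad\check\zeta=\sum_j\zeta_j\mathbf e_{\iota(j)} .
$$
These two maps are isometries with orthogonal ranges.

Draw a uniform string $j^\star$, and let $A_k$ be the set of strings that share its first $k-1$ bits. Let $X_k$ be the orthogonal matrix that exchanges $\hat\zeta$ and $\check\zeta$ for every $\zeta$ supported on $A_k$ with zero sum, and that fixes the orthogonal complement of these vectors. It fixes $\mathbf e_p$ and $a_k:=\sum_{j\in A_k}\mathbf 1_j$. Put
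$$
g_k=\frac{P_{X_k}(a_k\mathbf e_p^\top)}{K|A_k|},\qquad\eta_k=a_k\mathbf e_p^\top-\mathbf e_pa_k^\top .
$$
The matrix $\eta_k=X_k\eta_k$ is tangent at $X_k$, and $\langle g_k,\eta_k\rangle=1$. With $\mu_k=\|\eta_k\|_{H_k}^2$, (2) gives $\mathcal E_{X_k}(g_k;H_k)\ge1/\mu_k$.

The number $\mu_k$ is the total weight that $H_k$ gives to the entries $(i,p)$ and $(p,i)$ with $i$ in a block of $A_k$. When the rule chooses $H_k$, it has no information on the $k$-th bit of $j^\star$. In expectation, half of this weight therefore lies on the blocks of $A_k\setminus A_{k+1}$. These sets are disjoint for different $k$, and the weights never decrease. Hence
$$
\mathbb E\mathcal B\ge\sum_{k=1}^K\mathbb E\Big[\frac{\mu_k}2+\frac1{\mu_k}\Big]\ge\sqrt2\,K .
$$

To bound $\mathcal A$, let $\zeta$ be the indicator of $j^\star$ minus the uniform distribution on $A_k$. The matrix
$$
X_k(\check\zeta\mathbf e_p^\top+\mathbf e_p\check\zeta^\top)=\hat\zeta\mathbf e_p^\top+\mathbf e_p\check\zeta^\top
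$$
is normal. Adding $K^{-1/2}$ times this matrix to $a_k\mathbf e_p^\top/(K|A_k|)$ shows that
$$
K^{-1}\mathbf 1_{j^\star}\mathbf e_p^\top+K^{-1/2}\mathbf e_p\check\zeta^\top\in g_k+N_{X_k}M .
$$
The first term is the same for all $k$ and contributes $\sqrt K$ to (4). The second has $\ell_1$ norm at most $2K^{-1/2}$ for each $k$. Thus $\mathcal A\le3\sqrt K$.

(ii) Let $\Omega$ be the $2\times2$ rotation by a right angle. Let $X_k$ be block diagonal, with $k$ blocks $I_2$, then $K-k$ blocks $\Omega$, and a final entry $1$ if $p$ is odd. Let $U_j$ have $\Omega/\sqrt2$ as its $j$-th block and zeros elsewhere. The matrices $U_j$ are orthonormal. At $X_k$, the matrix $U_j$ is tangent if $j\le k$ and normal if $j>k$.

Draw independent uniform signs $s_j$ and put $g_k=\sum_{j\le k}s_jU_j$. The single matrix $\sum_{j\le K}s_jU_j$ lies in $g_k+N_{X_k}M$ for every $k$, so (4) gives $\mathcal A\le K$.

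We may assume that $\mathbb E\operatorname{tr}H_K<\infty$. Define $K\times K$ matrices by
$$
(\bar H_k)_{ij}=\mathbb E\big[s_is_j\langle U_i,H_kU_j\rangle\big].
$$
They are positive definite and nondecreasing in $k$, and $\operatorname{tr}\bar H_K\le\mathbb E\operatorname{tr}H_K$. For $i\le k<j$, the sign $s_j$ is independent of $(s_i,H_k)$, so $(\bar H_k)_{ij}=0$.

Let $\ell_k\in\mathbb R^K$ be the indicator of $\{1,\dots,k\}$. By the block structure of $\bar H_k$, the vector $q=\bar H_k^{-1}\ell_k$ is supported on $\{1,\dots,k\}$. We can therefore test (2) with the tangent vector $\sum_jq_js_jU_j$, which gives
$$
\mathbb E\,\mathcal E_{X_k}(g_k;H_k)\ge\langle\ell_k,\bar H_k^{-1}\ell_k\rangle\ge\langle\ell_k,\bar H_K^{-1}\ell_k\rangle .
$$
It follows that $\mathbb E\mathcal B\ge2\operatorname{tr}(\sum_k\ell_k\ell_k^\top)^{1/2}$. This trace is the sum of the singular values of the triangular all-ones matrix, which are
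$$
\frac1{2\sin\frac{(2j-1)\pi}{4K+2}}\ge\frac K{\pi j},\qquad j=1,\dots,K .
$$
Hence $\mathbb E\mathcal B\ge\frac{2K}\pi\log(K+1)$. ∎

## 5 Conclusion

The competitive guarantee of Euclidean adaptive methods holds on every embedded submanifold, up to a factor at most logarithmic in the codimension. We determined the exact order of this factor on Stiefel manifolds for diagonal and for full matrices. We also obtained nonconvex convergence bounds that reflect the unknown structure of the gradients.

Theorem 4.1 concerns the cost of nondecreasing preconditioners along arbitrary sequences. It does not show that the factor $\rho^2$ is necessary in the oracle complexity of Theorem 3.7, and that question remains open. We have not tested the methods numerically.

## References

- P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.
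- K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*, 2024.
- G. Bécigneul and O.-E. Ganea. Riemannian adaptive optimization methods. *ICLR*, 2019.
- S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. *IEEE Transactions on Automatic Control*, 58, 2013.
- N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34, 2009.
- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. arXiv:2302.03775, 2023.
- J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12, 2011.
- A. Ene, H. L. Nguyen, and A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI*, 2021.
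- V. Gupta, T. Koren, and Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.
- R. Jiang, D. Maladkar, and A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. *COLT*, 2025.
- R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.
- M. Junge and Q. Xu. On the best constants in some non-commutative martingale inequalities. *Bulletin of the London Mathematical Society*, 37, 2005.
- H. Kasai, P. Jawanpuria, and B. Mishra. Riemannian adaptive stochastic gradient algorithms on matrix manifolds. *ICML*, 2019.
- D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.
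- E. Sahinoglu, Y. Sun, and S. Shahrampour. Finite-time analysis of stochastic nonconvex nonsmooth optimization on the Riemannian manifolds. arXiv:2510.21468, 2025.
- H. Sakai and H. Iiduka. A general framework of Riemannian adaptive optimization methods with a convergence analysis. *Transactions on Machine Learning Research*, 2025. arXiv:2409.00859.
- S. Xie, T. Wang, S. Reddi, S. Kumar, and Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.
- K. Yang and L. Lai. Manifold constrained steepest descent for smooth and closed-set optimization. arXiv:2601.21487, 2026.
- E. Zangrando, M. Sutti, and F. Tudisco. Stiefel-AdamW: Geometry-aware AdamW for linear factorization blocks. arXiv:2609.21039, 2026.
- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## A Proofs of Lemmas 3.2 and 3.3

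We use three standard facts about positive-definite matrices: the square root is operator monotone, inversion reverses the order, and both $\operatorname{tr}V^{1/2}$ and $\log\det V$ are concave.

*Proof of Lemma 3.2.* Since $0\preceq S\in\mathcal K$, the matrix $H$ stays in $\mathcal K_{++}$ and is nondecreasing over the passes. Hence $e$ is nonincreasing. Because $H^{-1}\in\mathcal K$ and $\operatorname{tr}(H^{-1}C)=c$,
$$
\operatorname{tr}(H^{-1}S)=e+\frac{ce}{c+1}\le2e .
$$
By concavity, a pass increases $\operatorname{tr}H$ by at most $\frac\theta2\operatorname{tr}(H^{-1}S)\le\theta e$. Thus $\operatorname{tr}H$ never exceeds $\operatorname{tr}H^-+\mathcal E_x(g;H^-)$.

In a pass with $\theta<1-t$, the largest eigenvalue of $\theta V^{-1}S$ equals one, so $\det V$ at least doubles. As $\operatorname{tr}H$ is bounded, there are finitely many such passes, and the algorithm terminates. The remaining claims follow from $\sum\theta=1$, $\sum\theta e=\langle g,w\rangle$ and $e\ge\mathcal E_x(g;H^+)$. ∎

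*Proof of Lemma 3.3.* (1) The lower bound follows from monotonicity. The number $\operatorname{tr}(V+D)^{1/2}$ is the nuclear norm of the block matrix $[V^{1/2}\ \ D^{1/2}]$, so the upper bound is the triangle inequality.

(2) By homogeneity, $F(\beta V,D)=\beta^{1/2}F(V,D/\beta)$. The function $F(V,\cdot)$ is concave and vanishes at zero, so $F(V,D/\beta)\le F(V,D)/\beta$.

(3) For $a,a'>0$,
$$
\frac1{\sqrt a}=\frac1\pi\int_0^\infty\frac{ds}{(a+s)\sqrt s},\qquad
\sqrt{a'}-\sqrt a=\frac1{2\pi}\int_0^\infty\log\frac{a'+s}{a+s}\,\frac{ds}{\sqrt s}.
$$
Put $X_s=\theta S^{1/2}(V+sI_d)^{-1}S^{1/2}$ and $Y_s=\theta S^{1/2}(V+D+sI_d)^{-1}S^{1/2}$. The second identity gives
$$
F(V,D)-F(V+\theta S,D)=\frac1{2\pi}\int_0^\infty\big[\log\det(I_d+X_s)-\log\det(I_d+Y_s)\big]\frac{ds}{\sqrt s}.
$$
We have $0\preceq Y_s\preceq X_s\preceq I_d$. By concavity, the bracket is at least
$$
\operatorname{tr}\big[(I_d+X_s)^{-1}(X_s-Y_s)\big]\ge\tfrac12\operatorname{tr}(X_s-Y_s).
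$$
Integrating with the first identity proves the claim. ∎

## B Proof of Lemma 3.4

Put $e_\star=\mathcal E_x(g;Q)$. Operator monotonicity gives $B_0\succeq\dots\succeq B_J\succeq H$ and $B_j\succeq2^{-j}Q$. Since $H^{-1}-B_j^{-1}\in\mathcal K$,
$$
2^{-j}r_j=\langle z,(H^{-1}-B_j^{-1})z\rangle+\frac e{c+1}\operatorname{tr}\big[(H^{-1}-B_j^{-1})C\big],\tag{10}
$$
and both terms on the right are nonnegative.

*Step 1: approximation of $u$.* Let $u_j=B_j^{-1}z$. We claim that
$$
\|u-u_J\|_H^2\le2^{-J}r,\qquad\|u_J\|_Q\le\sqrt e+\sqrt{\chi r}.\tag{11}
$$
If $0\prec A\preceq B$, then $D=A^{-1}-B^{-1}$ satisfies $0\preceq D\preceq A^{-1}$, and hence $DAD\preceq D$. In other words,
$$
\|A^{-1}z-B^{-1}z\|_A^2\le\langle z,(A^{-1}-B^{-1})z\rangle .
$$
With $(A,B)=(H,B_J)$, this and (10) prove the first inequality in (11). With $(A,B)=(B_{j+1},B_j)$, they give
$$
\|u_{j+1}-u_j\|_Q^2\le2^{j+1}\langle z,(B_{j+1}^{-1}-B_j^{-1})z\rangle\le2r_j .
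$$
Also, $\|u_0\|_Q^2\le\langle z,B_0^{-1}z\rangle\le e$. The triangle and Cauchy–Schwarz inequalities yield $\|u_J\|_Q\le\sqrt e+\sqrt{2Jr}$, which is (11) for noncommutative $\mathcal K$.

If $\mathcal K$ is commutative, work in an orthonormal basis in which $H=\operatorname{diag}(h_i)$ and $Q=\operatorname{diag}(q_i)$. For every $t>0$,
$$
\frac t{1+4^{-J}t^2}\le1+8\sum_{j=0}^J2^j\Big(1-\frac1{\sqrt{1+4^{-j}t^2}}\Big).
$$
This is clear for $t\le1$. For $t>1$, take the largest $j\le J$ with $2^j\le t$. The left side is then at most $2^{j+1}$, and the $j$-th summand is at least $2^j/4$. Now put $t=q_i/h_i$, multiply by $z_i^2/h_i$ and sum over $i$. By (10), we obtain $\|u_J\|_Q^2\le e+8r$, so (11) holds with $\chi=8$.

*Step 2: a normal vector that is much shorter under $B_J$.* Suppose that some $\nu\in N_xM$ has $\|\nu\|_{H^{-1}}=1$ and $\|\nu\|_{B_J^{-1}}<1/2$. Then $C\succeq\nu\nu^\top$, and (10) gives
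$$
r\ge r_J\ge\frac{2^Je}{c+1}\cdot\frac34\ge e .
$$
The lemma holds in this case.

*Step 3: no such normal vector.* We may now assume that $\|\nu\|_{H^{-1}}\le2\|\nu\|_{B_J^{-1}}$ for all $\nu\in N_xM$. Choose $y\in g+N_xM$ with $\|y\|_{Q^{-1}}^2=e_\star$. Since $y-z$ is normal,
$$
\|y\|_{H^{-1}}\le\sqrt e+2\|y-z\|_{B_J^{-1}}\le3\sqrt e+2\sqrt{2^Je_\star}.
$$
Since $u$ is tangent, $e=\langle y,u\rangle=\langle y,u_J\rangle+\langle y,u-u_J\rangle$. Using (11) and $2^J\ge4$, we obtain
$$
\begin{aligned}
e&\le\sqrt{e_\star}\,\|u_J\|_Q+\|y\|_{H^{-1}}\|u-u_J\|_H\\
&\le\sqrt{ee_\star}+(\sqrt\chi+2)\sqrt{e_\star r}+\tfrac32\sqrt{er}\\
&\le\Big(\frac e4+e_\star\Big)+\Big(e_\star+\Big(\frac\chi2+2\Big)r\Big)+\Big(\frac e4+\frac94r\Big).
\end{aligned}
$$
Rearranging gives $e\le4e_\star+(\chi+9)r$. ∎
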